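\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand\bE{\mathbb{E}}
\newcommand\bxi{\boldsymbol{\xi}}
\newcommand\reg{\operatorname{Regret}}
\newcommand\cM{\mathcal{M}}
\newcommand\cE{\mathcal{E}}
\newcommand\one{\mathbf{1}}
\newcommand\KL{\operatorname{KL}}
\allowdisplaybreaks

\title{\LARGE \bf The Minimax Regret of Bandits with Switching Costs
via Correlated Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to absolute constants, the minimax regret of adversarial multi-armed bandits with switching costs. For $K$ arms, $T\ge K$ steps and unit cost, it is $\Theta(K^{1/3}(T/\log(2T/K))^{2/3})$. This closes the gap left by Dekel, Ding, Koren and Peres in 2014, and shows that the $T^{2/3}$ rate of mini-batching is not optimal. For the lower bound, we treat the learner's switches as a private data stream and hide them with temporally correlated noise obtained by matrix factorization. For the upper bound, we propose an algorithm that filters out any bounded noise shared by two arms with a discrete Hilbert transform, and pays for the remaining variance with the gain from short local deviations. The result extends to every switching cost and to hard switching budgets.
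\end{abstract}

\section{INTRODUCTION}

This paper studies adversarial multi-armed bandits with switching costs~\cite{arora,cds,ddkp}. At each of $T$ steps, a \emph{learner} plays one of $K$ \emph{arms}, observes the loss of that arm only, and pays an extra cost $\lambda$ if it has changed arms. The model describes systems in which reconfiguration is expensive. For example, a radio measures only the channel it is using, and it loses throughput whenever it retunes.

Without switching costs, the optimal regret is of order $\sqrt{KT}$~\cite{auer,audibert}. With them, the standard method is mini-batching, which holds each arm for a block of steps. For $\lambda=1$ it gives regret $\mathcal{O}((K\log K)^{1/3}T^{2/3})$~\cite{arora}, and a better base algorithm removes the factor $\log K$~\cite{rouyer}. Related work also adapts to stochastic losses, with the same $T^{2/3}$ worst-case rate~\cite{rouyer,amir}.

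Cesa-Bianchi, Dekel and Shamir~\cite{cds} proved a lower bound of $\Omega(T^{2/3})$, but their losses follow a random walk and do not stay in a fixed interval. For losses in $[0,1]$, Dekel, Ding, Koren and Peres~\cite{ddkp} used a multi-scale random walk to prove $\Omega(K^{1/3}T^{2/3}/\log T)$. This fixed the exponent of $T$. To our knowledge, the order of the minimax regret has remained open even for two arms, and no algorithm with regret $o(T^{2/3})$ was known.

We approach the question through differential privacy (DP). Temporally correlated noise makes it possible to release all prefix sums of a private stream with small error~\cite{dwork}. Such noise can be built by matrix factorization, and it remains private when the stream is chosen adaptively~\cite{denisov,fhu}. Zhang, Zhu and Johansson~\cite{source} use this mechanism in online federated learning. Building on~\cite{koloskova}, they bound the regret through a virtual iterate in which the noise telescopes, and they account separately for the drift caused by local updates. Their work does not consider bandit feedback or switching. However, the indicator that a learner is playing the best arm is the prefix sum of its switches to and from that arm. An adversary who hides the best arm is therefore solving an adaptive continuous release problem.

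{\bf Contribution.} We prove that the minimax regret is
\begin{equation*}
\Theta\Big(\min\Big\{T,\ \sqrt{KT}+(\lambda K)^{\frac13}(T/\Lambda)^{\frac23}\Big\}\Big)
\end{equation*}
for all $T$, $K\ge2$ and $\lambda>0$, where $\Lambda=\ln(e+\min\{\lambda^2,\lambda^{-1}\}T/K)$. This improves both the best upper bound and the best lower bound. The lower bound uses the correlated noise mechanism as the adversary. The main new ingredient is an algorithm showing that no adversary does better. It compares two arms with a constant number of switches, and it suppresses their common fluctuations by a logarithmic factor. It also perturbs a virtual iterate by local deviations. Their drift telescopes across time scales into a \emph{gain}, which cancels the rest of the variance of the comparison. As a corollary, we determine the minimax regret under a hard switching budget, which was known up to logarithmic factors~\cite{altschuler}.

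\textbf{Notation.} We write $[K]=\{1,\ldots,K\}$, $e_i$ for the $i$-th standard basis vector, and $\one\{\cdot\}$ for an indicator. The Euclidean and $\ell_1$ norms are $\|\cdot\|$ and $\|\cdot\|_1$. For a real random variable $Y$, we let $\|Y\|_{L_2}=(\bE Y^2)^{1/2}$. The Kullback--Leibler divergence is $\KL$. All constants hidden by $\mathcal{O}$, $\Omega$ and $\Theta$ are absolute.

\section{PROBLEM FORMULATION}

{\bf Bandits with switching costs}: At step $t\in[T]$, the learner chooses an arm $i_t\in[K]$ using its past observations and its internal randomness. It then incurs and observes $\ell_t(i_t)$. With $S:=\sum_{t=2}^T\one\{i_t\ne i_{t-1}\}$ denoting the number of switches, its regret is
\begin{equation*}
\reg:=\bE\Big[\sum_{t=1}^T\ell_t(i_t)+\lambda S\Big]-\min_{i\in[K]}\sum_{t=1}^T\ell_t(i).
\end{equation*}

{\bf Adversary model}: As in~\cite{ddkp}, the adversary is oblivious. It fixes $\ell_1,\ldots,\ell_T\in[0,1]^K$ before the game starts. The learner knows $T$, $K$ and $\lambda$.

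\begin{definition}
The minimax regret $\cM(T,K,\lambda)$ is the infimum over learners of the supremum of $\reg$ over loss sequences.
\end{definition}

The function $\cM$ is nondecreasing in $\lambda$, and never switching shows that $\cM\le T$. By~\cite[Theorem 5.1]{auer}, for all $K\ge2$ and $T\ge1$, even when $\lambda=0$,
\begin{equation}\label{eq-auer}
\cM(T,K,\lambda)\ge\tfrac1{20}\min\{T,\sqrt{KT}\}.
\end{equation}

\section{ALGORITHM}

\subsection{Proposed algorithm}

Algorithm~\ref{alg} treats $\lambda\le1$; larger costs will be reduced to this case. It divides time into $R$ rounds of $N$ steps, appending zero losses if necessary. Each round consists of $n$ \emph{windows} of $\tau=2^J$ steps. Across rounds, the algorithm maintains a virtual iterate $x^r$ in
\begin{equation*}
\mathcal{X}:=\Big\{x\in\mathbb{R}^K:\ \sum_i x(i)=1,\ x(i)\ge\frac{\lambda}{KN}\ \forall i\Big\}.
\end{equation*}
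It updates $x^r$ by mirror descent with the Tsallis regularizer $-2\sum_i\sqrt{x(i)}$~\cite{audibert,zimmert}, whose Bregman divergence is
\begin{equation*}
D(y,x):=\sum_{i=1}^K\frac{(\sqrt{y(i)}-\sqrt{x(i)})^2}{\sqrt{x(i)}}.
\end{equation*}

\begin{algorithm}[t]
\caption{Proposed algorithm}
\label{alg}
\begin{algorithmic}[1]
\State {\bf Input:} $T$, $K$, $\lambda\in(0,1]$, and $\tau=2^J\ge4$
\State Set $n=2\tau$, $N=n\tau$, $R=\lceil T/N\rceil$, $x^0=(\frac1K,\ldots,\frac1K)$,
$$H=\sum_{u=1}^{\tau/2-1}\frac1u,\qquad \eta=\frac{\lambda H^2}{1152\,N\sqrt K}$$
\For{$r=0,1,\ldots,R-1$}
\State Draw arms $a$ and $b$ independently from $x^r$
\State Set $(c,c')$ to $(a,b)$ or $(b,a)$ by a fair coin
\State Set $m=\lambda/\sqrt{Kx^r(a)}$
\State Mark one uniformly random window as the probe
\State Mark each other window as a bet, independently with probability $m/(n-1)$
\State Play the windows in order, using arm $c$ in unmarked windows, and obtain $Z$ from the probe
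\State Set $g^r=Ze_a/x^r(a)$ and update
$$x^{r+1}=\operatorname*{argmin}_{x\in\mathcal{X}}\ \eta\langle g^r,x\rangle+D(x,x^r)$$
\EndFor
\end{algorithmic}
\end{algorithm}

Each round uses two arms $a$ and $b$, which may coincide. A random one of them, $c$, is the default arm, and $c'$ is the other. The algorithm departs from $c$ in two kinds of windows. To describe them, we index the steps of a window by $0,\ldots,\tau-1$. A \emph{dyadic interval of level $j$} is a set $\{p2^j,\ldots,(p+1)2^j-1\}$ inside the window, with $p$ an integer. All random choices below are fresh.

{\bf Probe}: Draw $s$ uniformly from the window, and read indices modulo $\tau$. Play $a$ at steps $s+1,\ldots,s+\tau/2$ and $b$ at the other steps. At the end of the window, compute
\begin{equation}\label{eq-probe}
Z:=\frac1H\sum_{u=1}^{\tau/2-1}\frac{\ell_{s+u}(a)-\ell_{s-u}(b)}{u}.
\end{equation}
Every loss in~\eqref{eq-probe} has been observed, and $|Z|\le1$.

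{\bf Bet}: Choose level $j\in\{0,\ldots,J-1\}$ with probability $\frac14(\frac34)^j$. With the remaining probability, play $c$ throughout. Given $j$, draw a uniformly random dyadic interval of level $j+1$, with left half $I$ and right half $I'$, and draw $t$ uniformly from $I$. Play $c$ outside $I'$. With probability $\ell_t(c)$ play $c'$ on all of $I'$, and otherwise play $c$ there too.

The marking probability in Line 8 is valid because $m\le\sqrt{\lambda N}\le\sqrt2\,\tau\le n-1$.

\subsection{Matrix factorization}\label{sec-mf}

We now describe the losses used in the lower bound, which also explain the choice of~\eqref{eq-probe}. Let $q:=1+\lfloor\lambda/2\rfloor$, and let $L$ be a positive integer with $qL\le T$. Divide time into $Q:=\lfloor T/(qL)\rfloor$ \emph{segments}, each made of $L$ \emph{slots} of $q$ steps. The $G:=QL$ slots cover at least $T/2$ steps. The remaining steps come last and have zero losses.

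Let $\mathbf{A}\in\mathbb{R}^{G\times G}$ compute prefix sums within segments: $\mathbf{A}_{kp}=1$ if $p\le k$ are slots of the same segment, and $\mathbf{A}_{kp}=0$ otherwise. We use the square-root factorization~\cite{fhu}. The matrices $\mathbf{B}=\mathbf{C}$ have the same support as $\mathbf{A}$, with entries $\kappa_{k-p}$, where $\kappa_j:=4^{-j}\binom{2j}{j}$. Since $\sum_j\kappa_jz^j=(1-z)^{-1/2}$, we have $\mathbf{A}=\mathbf{BC}$. The $\kappa_j$ are positive and decreasing. Moreover, $\kappa_0=1$ and $\kappa_j^2/\kappa_{j-1}^2=(1-\frac1{2j})^2\le\frac{j}{j+1}$, so
\begin{equation}\label{eq-kappa}
\sum_{j=0}^{L-1}\kappa_j^2\le\sum_{j=0}^{L-1}\frac1{j+1}\le h:=1+\ln L.
\end{equation}

Draw independent variables $\xi_k\sim\mathcal{N}(0,1/h)$ and $\zeta_{k,i}\sim\mathcal{N}(0,1)$ for $k\in[G]$ and $i\in[K]$. Let $W:=\mathbf{B}\bxi$. Given $\epsilon\in(0,1]$ and $\chi\in\{0,1,\ldots,K\}$, the loss of arm $i$ at every step of slot $k$ is
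\begin{equation}\label{eq-hard}
\bar\ell_k(i):=\phi\big(W_k+\zeta_{k,i}-\epsilon\one\{i=\chi\}\big),
\end{equation}
where $\phi(w):=\min\{1,\max\{0,\frac12+\frac{w}{14}\}\}$. Arm $\chi$ is favored when $\chi\ge1$, and no arm is favored when $\chi=0$.

Let $\alpha_k$ be the first arm played in slot $k$, let $z_k:=\one\{\alpha_k=\chi\}$, and let $v:=\mathbf{A}^{-1}z$. The stream $v$ records the moves to and from arm $\chi$. Apart from $\zeta$ and $\phi$, the learner sees
\begin{equation}\label{eq-release}
X:=W-\epsilon z=\mathbf{B}(\bxi-\epsilon\,\mathbf{C}v).
\end{equation}
This is the mechanism of~\cite{denisov,source}, with switches in place of gradients. The extra noise $\zeta$ protects against switches inside a slot.

The row norms of $\mathbf{B}$ and the column norms of $\mathbf{C}$ are at most $\sqrt h$. Their product cannot be improved in order, because triangular truncation of $L\times L$ matrices has norm of order $\log L$. The classical witness for this fact is the Hilbert kernel $1/(k-p)$~\cite{kwapien}. The probe~\eqref{eq-probe} uses this witness as an estimator.

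\section{ANALYSIS}

We state the results in this section and prove them in the Appendix.

\subsection{Utility}

Fix arms $a,b$ and a window. Let $d_t:=\ell_t(a)-\ell_t(b)$, and let $\bar d_I$ be the average of $d_t$ over an interval $I$. Let $V_j$ be the average of $\bar d_I^{\,2}$ over the dyadic intervals of level $j$. We define the \emph{energy} of the window as
\begin{equation*}
\cE:=\sum_{j=0}^J(3/2)^jV_j.
\end{equation*}
It is large when the difference between the two arms persists over long intervals.

\begin{lemma}\label{lem-probe}
For a probe, $\bE Z=\frac1\tau\sum_td_t$ and
\begin{equation*}
\bE Z^2\le\frac{50+24\,\cE}{H^2}.
\end{equation*}
\end{lemma}

\begin{lemma}\label{lem-bet}
Averaging also over the coin that defines $(c,c')$, the expected loss in a bet window is at most
\begin{equation*}
\sum_{t=0}^{\tau-1}\frac{\ell_t(a)+\ell_t(b)}2-\frac{\cE-4}{24}.
\end{equation*}
\end{lemma}

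Thus a window can make the probe noisy only by making the bet profitable. The parameters $m$ and $\eta$ are chosen so that the two energy terms cancel.

\begin{lemma}\label{lem-u}
For every loss sequence, Algorithm~\ref{alg} satisfies
\begin{equation*}
\reg\le\frac{2304\,KN^2}{\lambda H^2}+9\lambda R,\qquad \Pr[S>9R]\le\frac{2\lambda}{R}.
\end{equation*}
\end{lemma}

For comparison, mini-batching with blocks of length $N$ gives $\mathcal{O}(N\sqrt{KR}+\lambda R)\le\mathcal{O}(KN^2/\lambda+\lambda R)$. Lemma~\ref{lem-u} divides the first term by $H^2=\Theta(\log^2N)$.

\subsection{Privacy}

We next bound what the losses~\eqref{eq-hard} reveal about $\chi$. Define a \emph{transcript} that starts with the learner's random seed. In slot $k$, it records $X_k$ from~\eqref{eq-release}. Whenever an arm $i$ is played for the first time in that slot, it also records
\begin{equation*}
Y_{k,i}:=\zeta_{k,i}-\epsilon(\one\{i=\chi\}-z_k).
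\end{equation*}
The observed loss equals $\phi(X_k+Y_{k,i})$. Each action is therefore a function of the preceding transcript, and this function does not depend on $\chi$. Let $P_\chi$ be the law of the transcript, and let $\bE_\chi$ denote expectation in instance $\chi$.

\begin{lemma}\label{lem-kl}
For every learner,
\begin{equation*}
\sum_{\chi=1}^K\KL(P_0\,\|\,P_\chi)\le\frac{\epsilon^2h^2}{2}\big(Q+4\,\bE_0S\big).
\end{equation*}
\end{lemma}

A general group privacy bound would be quadratic in the number of switches. Lemma~\ref{lem-kl} is linear because moves to and from an arm alternate. It has the following consequence.

\begin{lemma}\label{lem-low}
For $K\ge2$, $\lambda>0$ and every positive integer $L$ with $qL\le T$,
\begin{equation*}
\cM(T,K,\lambda)\ge\min\Big\{\frac{\lambda Q}2,\ \frac{T}{720},\ \frac{T}{720\,h}\sqrt{\frac KQ}\Big\}.
\end{equation*}
\end{lemma}

\subsection{Minimax regret}

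Tuning $\tau$ in Lemma~\ref{lem-u} and $L$ in Lemma~\ref{lem-low} gives matching bounds.

\begin{theorem}\label{thm}
Let $K\ge2$, $T\ge1$ and $\lambda>0$. Define $\rho:=\min\{\lambda^2,\lambda^{-1}\}T/K$ and $\Lambda:=\ln(e+\rho)$. Then
\begin{equation*}
\cM(T,K,\lambda)=\Theta\Big(\min\Big\{T,\sqrt{KT}+\frac{(\lambda K)^{\frac13}T^{\frac23}}{\Lambda^{\frac23}}\Big\}\Big).
\end{equation*}
In particular, for $T\ge K$,
\begin{equation*}
\cM(T,K,1)=\Theta\Big(K^{\frac13}\Big(\frac{T}{\ln(2T/K)}\Big)^{\frac23}\Big).
\end{equation*}
\end{theorem}

We make three observations on Theorem~\ref{thm}.
\begin{itemize}
\item For fixed $K$ and $\lambda$, the minimax regret is $o(T^{2/3})$. Hence the $\Omega(T^{2/3})$ bound of~\cite{cds} for drifting losses does not extend to losses in $[0,1]$.
\item Up to a constant, $\Lambda$ counts the dyadic time scales between $\max\{1,\lambda\}$ and the typical time between switches. The saving disappears when switches are so cheap that $\lambda\le\sqrt{K/T}$, or so costly that $\lambda\ge T/K$.
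\item The theorem concerns expected regret, and we have not optimized its constants. We do not claim an advantage over mini-batching at practical horizons.
\end{itemize}

\begin{corollary}[Switching budget]\label{coro}
Let $2\le K\le\bar S\le T$. Suppose switches are free, but the learner must satisfy $S\le\bar S$ almost surely. Then the minimax regret is
\begin{equation*}
\Theta\bigg(\frac{T\sqrt{K/\bar S}}{\ln(e+\min\{\bar S/K,\ T/\bar S\})}\bigg).
\end{equation*}
\end{corollary}

\begin{remark}
The closest earlier results are~\cite{rouyer}, \cite{ddkp} and~\cite{altschuler}.

The upper bound in~\cite{rouyer} is $\mathcal{O}(\sqrt{KT}+(\lambda K)^{1/3}T^{2/3})$. We divide its second term by $\Lambda^{2/3}$. That algorithm also has stronger guarantees for stochastic losses, which we do not address.

The lower bound in~\cite{ddkp} is $\Omega(K^{1/3}T^{2/3}/\log T)$ for $\lambda=1$. Hiding a small gap under noise shared by all arms is the idea of~\cite{cds,ddkp}, and the multi-scale random walk is itself a tree-structured correlated noise. The improved power of the logarithm comes from bounding the variance at each step, as the factorization objective in~\cite{source} does on average, instead of the maximum over all steps. The segments and the arm-specific noise give the correct dependence of $\Lambda$ on $K$ and $\lambda$.

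The rate under a switching budget is shown in~\cite{altschuler} to be $T\sqrt{K/\bar S}$ up to logarithmic factors. Corollary~\ref{coro} determines those factors.

Several parts of our algorithm also have precedents. Recovering a jump from a conjugate Fourier sum divided by a logarithm goes back to Luk\'acs~\cite{lukacs}. Updating from the loss difference of two independently drawn arms is used for dueling bandits in~\cite{gajane}. The bet is a randomized, multi-scale form of the rule that changes arm after a loss~\cite{robbins}. Variances of dyadic averages are used to predict bounded sequences in~\cite{feige,qiao}.
\end{remark}

\section{CONCLUSIONS}

We have determined the order of the minimax regret for adversarial bandits with switching costs and with switching budgets. Correlated noise designed for private continuous release is an optimal adversary, up to constants. The logarithmic factor in that construction is a real limitation of the adversary, and a learner can exploit it on every bounded loss sequence. It remains open whether the same rate holds with high probability, and whether similar savings exist for feedback graphs or adversarial Markov decision processes.

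\appendix

\subsection{Probe: proof of Lemma~\ref{lem-probe}}

Let $U:=\tau/2-1$. For each $u$, both $s+u$ and $s-u$ are uniform modulo $\tau$, which gives the formula for $\bE Z$. For the second moment, write
\begin{equation*}
HZ=\underbrace{\sum_{u=1}^U\frac{\ell_{s+u}(b)-\ell_{s-u}(b)}u}_{\rm(I)}+\underbrace{\sum_{u=1}^U\frac{d_{s+u}}u}_{\rm(II)}.
\end{equation*}

To bound (I), we use the classical estimate
\begin{equation}\label{eq-sine}
\Big|\sum_{u=1}^U\frac{\sin u\theta}{u}\Big|\le1+\pi<5,\quad\forall\theta\in\mathbb{R}.
\end{equation}
It suffices to check it for $\theta\in(0,\pi]$. The terms with $u\le1/\theta$ contribute at most $1$. Any sum of $\sin u\theta$ over consecutive integers is at most $1/\sin(\theta/2)\le\pi/\theta$ in absolute value. By summation by parts, the terms with $u>1/\theta$ therefore contribute at most $\pi$.

As a function of $s$, (I) is a circular convolution of the sequence $\ell_t(b)-\frac12$, whose entries lie in $[-\frac12,\frac12]$. Its Fourier multipliers have modulus $2|\sum_u\sin(u\theta)/u|\le10$ by~\eqref{eq-sine}. Parseval's identity gives $\|{\rm(I)}\|_{L_2}\le5$.

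To bound (II), let $\Sigma_p:=\sum_{u=1}^pd_{s+u}$ for $p\le U$. Partition the arc $\{s+1,\ldots,s+p\}$ into the maximal dyadic intervals that it contains. If $I$ is one of these, then its parent is not contained in the arc. Hence the sibling of $I$ contains $s$ or $s+p+1$. Let $I_j(t)$ be the sibling of the level-$j$ interval containing $t$. We obtain
\begin{equation*}
|\Sigma_p|\le\sum_{j:\,2^j\le p}2^j\big(|\bar d_{I_j(s)}|+|\bar d_{I_j(s+p+1)}|\big).
\end{equation*}
Both $I_j(s)$ and $I_j(s+p+1)$ are uniform among the intervals of level $j$. By Minkowski's inequality,
\begin{equation*}
\|\Sigma_p\|_{L_2}\le2\sum_{j:\,2^j\le p}2^j\sqrt{V_j}.
\end{equation*}
Set $\omega_p:=\frac1p-\frac1{p+1}$ for $p<U$, and $\omega_U:=\frac1U$. Then $\sum_{p=u}^U\omega_p=1/u$, so ${\rm(II)}=\sum_p\omega_p\Sigma_p$ and
\begin{align*}
\|{\rm(II)}\|_{L_2}&\le2\sum_{j:\,2^j\le U}2^j\sqrt{V_j}\sum_{p=2^j}^U\omega_p\\
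&\le2\sum_{j=0}^J\sqrt{V_j}\le2\sqrt{3\cE}.
\end{align*}
The last step is the Cauchy--Schwarz inequality with $\sum_j(2/3)^j\le3$. Thus $H^2\bE Z^2\le(5+2\sqrt{3\cE})^2\le50+24\cE$, which proves Lemma~\ref{lem-probe}.

\subsection{Bet: proof of Lemma~\ref{lem-bet}}

Call $\sum_t(\ell_t(a)+\ell_t(b))/2$ the baseline. If no level is chosen, the expected loss equals the baseline. Otherwise, condition on $j$, $I$ and $I'$. Outside $I'$, the learner plays each of $a$ and $b$ with probability $\frac12$. On $I'$, it plays $a$ with probability
\begin{equation*}
\frac1{|I|}\sum_{t\in I}\Big(\frac{1-\ell_t(a)}2+\frac{\ell_t(b)}2\Big)=\frac12-\frac{\bar d_I}2,
\end{equation*}
and it plays $b$ otherwise. The expected loss is therefore the baseline minus $2^{j-1}\bar d_I\bar d_{I'}$. This also holds when $a=b$, since then $d=0$. We have
\begin{equation*}
\bar d_I\bar d_{I'}=2\bar d_{I\cup I'}^{\,2}-\tfrac12\big(\bar d_I^{\,2}+\bar d_{I'}^{\,2}\big),
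\end{equation*}
whose average over the choice of $I\cup I'$ is $2V_{j+1}-V_j$. Averaging over $j$, the expected gain over the baseline is
\begin{align*}
\frac18\sum_{j=0}^{J-1}\Big(\frac32\Big)^j(2V_{j+1}-V_j)
&\ge\frac18\Big(\frac43(\cE-V_0)-\cE\Big)\\
&=\frac{\cE-4V_0}{24}.
\end{align*}
Since $V_0\le1$, Lemma~\ref{lem-bet} follows.

\subsection{Utility: proof of Lemma~\ref{lem-u}}

Appending zero losses cannot decrease the regret, so we assume $T=RN$. Let $f^r(i)$ be the average loss of arm $i$ in round $r$. Let $\bE_r$ denote expectation given the history before that round. We attach the index $r$ to the variables $a,b,m,Z$ of round $r$. Let $\cE_r$ be the average energy of its $n$ windows for the pair $(a_r,b_r)$. By the Cauchy--Schwarz inequality and a direct computation,
\begin{equation}\label{eq-m}
\bE_rm_r=\lambda\sum_i\sqrt{x^r(i)/K}\le\lambda,\qquad\bE_rm_r^2=\lambda^2.
\end{equation}

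\emph{Virtual iterate.} For any $x^\star\in\mathcal{X}$, the optimality condition for $x^{r+1}$ and the three-point identity for $D$ give
\begin{align*}
\eta\langle g^r,x^r-x^\star\rangle\le\ &D(x^\star,x^r)-D(x^\star,x^{r+1})\\
&+\underbrace{\eta\langle g^r,x^r-x^{r+1}\rangle-D(x^{r+1},x^r)}_{\rm(III)}.
\end{align*}
Only coordinate $a_r$ can contribute positively to (III). Put $p:=x^r(a_r)$ and $\beta:=\eta Z_r/\sqrt p$. The Cauchy--Schwarz inequality gives $H^2\le\frac\tau2\cdot\frac{\pi^2}6\le\sqrt N$, so
\begin{equation*}
|\beta|\le\eta\sqrt{KN/\lambda}\le\frac{H^2}{1152\sqrt N}\le\frac12.
\end{equation*}
Writing $\sqrt{x^{r+1}(a_r)}=(1+w)\sqrt p$, we get
\begin{equation*}
{\rm(III)}\le\sqrt p\,\big(-2\beta w-(1+\beta)w^2\big)\le\frac{\sqrt p\,\beta^2}{1+\beta}\le\frac{2\eta^2Z_r^2}{\sqrt p}.
\end{equation*}

The probe window is uniform, so Lemma~\ref{lem-probe} gives $\bE_rg^r(i)=f^r(i)-\langle f^r,x^r\rangle$ for every $i$. The coordinates of $x^r-x^\star$ sum to zero, and hence
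\begin{equation*}
\bE_r\langle g^r,x^r-x^\star\rangle=\langle f^r,x^r-x^\star\rangle.
\end{equation*}
The same lemma and the choice of $\eta$ give
\begin{equation*}
\bE_r\Big[\frac{2\eta NZ_r^2}{\sqrt{x^r(a_r)}}\,\Big|\,a_r,b_r\Big]\le\frac{m_r(50+24\cE_r)}{576}.
\end{equation*}
Also, $D(x^\star,x^0)=\sqrt K\sum_i(\sqrt{x^\star(i)}-K^{-1/2})^2\le2\sqrt K$. Summing over $r$ and multiplying by $N/\eta$ yields
\begin{equation}\label{eq-virtual}
\begin{aligned}
&N\sum_r\bE\langle f^r,x^r-x^\star\rangle\\
&\le\frac{2304\,KN^2}{\lambda H^2}+\sum_r\bE\Big[m_r\Big(\frac{50}{576}+\frac{\cE_r}{24}\Big)\Big].
\end{aligned}
\end{equation}

\emph{Drift of the actual play.} Condition on the history and on $(a_r,b_r)$. In the probe and in unmarked windows, the expected loss equals the baseline. Each window is a bet with probability $\frac{n-1}n\cdot\frac{m_r}{n-1}=\frac{m_r}n$, independently of the coin. By Lemma~\ref{lem-bet}, the expected loss of the round is at most
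\begin{equation*}
\frac N2\big(f^r(a_r)+f^r(b_r)\big)-\frac{m_r(\cE_r-4)}{24}.
\end{equation*}
Both $a_r$ and $b_r$ have law $x^r$, so
\begin{equation}\label{eq-drift}
\bE\sum_t\ell_t(i_t)\le\sum_r\bE\Big[N\langle f^r,x^r\rangle+m_r\Big(\frac16-\frac{\cE_r}{24}\Big)\Big].
\end{equation}

\emph{Switches.} Let $\nu_r$ be the number of bets in round $r$. The steps of the round at which the arm differs from $c$ form at most $2+\nu_r$ intervals. Counting one more switch at the start of each round,
\begin{equation}\label{eq-switch}
S\le\sum_r(5+2\nu_r).
\end{equation}
Since $\bE_r\nu_r=\bE_rm_r\le1$, we have $\bE S\le7R$.

\emph{Regret.} Let $i^\star$ be a best arm, and take $x^\star=(1-\frac\lambda N)e_{i^\star}+\frac\lambda Nx^0\in\mathcal{X}$. Then $N\sum_r\langle f^r,x^\star\rangle\le\sum_t\ell_t(i^\star)+\lambda R$. When we add~\eqref{eq-virtual} and~\eqref{eq-drift}, the terms containing $\cE_r$ cancel. Using~\eqref{eq-m} and $\frac{50}{576}+\frac16<1$, we find
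\begin{equation*}
\reg\le\frac{2304\,KN^2}{\lambda H^2}+\lambda R+\lambda R+7\lambda R.
\end{equation*}

\emph{Tail of $S$.} Given the history and $a_r$, the variable $\nu_r$ is binomial with mean $m_r$. Thus $\bE_r\nu_r^2\le\bE_r[m_r+m_r^2]\le2\lambda$. By~\eqref{eq-switch}, the event $S>9R$ implies $\sum_r(\nu_r-\bE_r\nu_r)>R$. This martingale has variance at most $2\lambda R$, so Chebyshev's inequality bounds the probability by $2\lambda/R$. This proves Lemma~\ref{lem-u}.

\subsection{Privacy: proof of Lemma~\ref{lem-kl}}

Fix $\chi\in[K]$, and write $z^\chi$ and $v^\chi$ for $z$ and $v$, viewed as functions of the transcript. The matrix $\mathbf{B}$ is lower triangular with unit diagonal. Given the past, recording $X_k$ is therefore equivalent to recording $(\mathbf{B}^{-1}X)_k$.

The transcript before $X_k$ determines $\alpha_1,\ldots,\alpha_k$, and hence $(\mathbf{C}v^\chi)_k$. It is independent of $\xi_k$. By~\eqref{eq-release}, the conditional law of $(\mathbf{B}^{-1}X)_k$ is $\mathcal{N}(-\epsilon(\mathbf{C}v^\chi)_k,1/h)$ under $P_\chi$, and $\mathcal{N}(0,1/h)$ under $P_0$. In the same way, each recorded $Y_{k,i}$ is conditionally Gaussian with variance $1$. Its mean is $-\epsilon(\one\{i=\chi\}-z^\chi_k)$ under $P_\chi$, and $0$ under $P_0$. The chain rule gives
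\begin{equation}\label{eq-chain}
\begin{aligned}
\KL(P_0\,\|\,P_\chi)=\ &\frac{\epsilon^2h}2\,\bE_0\|\mathbf{C}v^\chi\|^2\\
&+\frac{\epsilon^2}2\,\bE_0\sum_{(k,i)}(\one\{i=\chi\}-z_k^\chi)^2,
\end{aligned}
\end{equation}
where the sum runs over the recorded pairs.

Within a segment, the nonzero entries of $v^\chi$ alternate between $+1$ and $-1$. Since $\kappa_j$ is decreasing, $(\mathbf{C}v^\chi)_k$ is an alternating sum whose absolute value is at most that of its most recent nonzero term. Hence $(\mathbf{C}v^\chi)_k^2\le\sum_p\mathbf{C}_{kp}^2|v^\chi_p|$, and~\eqref{eq-kappa} gives
\begin{equation*}
\|\mathbf{C}v^\chi\|^2\le h\|v^\chi\|_1.
\end{equation*}
The first slot of a segment contributes $1$ to $\sum_\chi\|v^\chi\|_1$. Any other slot $k$ contributes $2\cdot\one\{\alpha_k\ne\alpha_{k-1}\}$. Therefore $\sum_\chi\|v^\chi\|_1\le Q+2S$.

In the last sum of~\eqref{eq-chain}, pairs with $i=\alpha_k$ contribute nothing. There are at most $S$ other pairs, and each contributes $1$ for exactly two values of $\chi$. Summing~\eqref{eq-chain} over $\chi$ and using $h\ge1$ proves Lemma~\ref{lem-kl}.

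\subsection{Lower bound: proof of Lemma~\ref{lem-low}}

Consider a learner whose regret is at most $\mathcal{R}$ on every loss sequence. We may assume $\mathcal{R}<\lambda Q/2$. Use the losses~\eqref{eq-hard} with
\begin{equation*}
\epsilon:=\tfrac15\min\big\{1,\ h^{-1}\sqrt{K/Q}\big\}.
\end{equation*}
These losses are drawn before the game, so the bound $\mathcal{R}$ also holds on average over them.

If the learner does not switch inside slot $k$, its loss there is $q\bar\ell_k(\alpha_k)$. If it does, its loss is smaller than this by at most $q-1\le\lambda/2$. Thus, for every $\chi$ and every fixed arm $i$,
\begin{equation}\label{eq-slots}
\mathcal{R}\ge q\sum_{k=1}^G\bE_\chi\big[\bar\ell_k(\alpha_k)-\bar\ell_k(i)\big]+\frac\lambda2\bE_\chi S.
\end{equation}

The variables $\zeta_{k,1},\ldots,\zeta_{k,K}$ are identically distributed and independent of $(\alpha_k,W_k)$. For $\chi=0$, the sum in~\eqref{eq-slots} therefore vanishes, and $\bE_0S\le2\mathcal{R}/\lambda\le Q$. By Lemma~\ref{lem-kl} and the inequalities of Pinsker and Jensen, the total variation distance between $P_0$ and $P_\chi$, averaged over $\chi\in[K]$, is at most
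\begin{equation*}
\sqrt{\frac{5\epsilon^2h^2Q}{4K}}\le\frac1{\sqrt{20}}<\frac14.
\end{equation*}
It follows that, for every slot $k$,
\begin{equation}\label{eq-miss}
\frac1K\sum_{\chi=1}^KP_\chi[\alpha_k\ne\chi]\ge1-\frac1K-\frac14\ge\frac14.
\end{equation}

Now let $\chi\ge1$ and $w:=W_k+\zeta_{k,\chi}$. By the same independence, we may replace $\zeta_{k,\alpha_k}$ by $\zeta_{k,\chi}$ in the expected loss of the learner. This gives
\begin{align*}
&\bE_\chi\big[\bar\ell_k(\alpha_k)-\bar\ell_k(\chi)\big]\\
&=\bE_\chi\big[\one\{\alpha_k\ne\chi\}\big(\phi(w)-\phi(w-\epsilon)\big)\big].
\end{align*}
The difference $\phi(w)-\phi(w-\epsilon)$ is nonnegative, and it equals $\epsilon/14$ when $|w|\le6$. By~\eqref{eq-kappa}, $w$ is centered with variance at most $2$, so $\Pr[|w|>6]\le1/18$. The last display is thus at least $\frac\epsilon{14}(P_\chi[\alpha_k\ne\chi]-\frac1{18})$. Taking $i=\chi$ in~\eqref{eq-slots}, averaging over $\chi$ and using~\eqref{eq-miss},
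\begin{equation*}
\mathcal{R}\ge qG\,\frac\epsilon{14}\Big(\frac14-\frac1{18}\Big)=\frac{qG\epsilon}{72}\ge\frac{T\epsilon}{144}.
\end{equation*}
Substituting $\epsilon$ proves Lemma~\ref{lem-low}.

\subsection{Minimax regret: proof of Theorem~\ref{thm}}

Let $F:=(\lambda K)^{1/3}(T/\Lambda)^{2/3}$. We will use the identities
\begin{equation}\label{eq-F}
F=\begin{cases}\sqrt{KT}\,\rho^{1/6}\Lambda^{-2/3},&\lambda\le1,\\ T\rho^{-1/3}\Lambda^{-2/3},&\lambda\ge1.\end{cases}
\end{equation}

\emph{Upper bound for $\lambda\le1$.} Since $\cM\le T$, it suffices to show $\cM=\mathcal{O}(\sqrt{KT}+F)$. Suppose first that $\rho\ge1$. Let $\tau$ be the least power of two with $\tau\ge4$ and $\tau^6\ge\rho\Lambda^2$. Then $N=\Theta((\rho\Lambda^2)^{1/3})$. Moreover, $H\ge\ln(\tau/2)\ge\frac12\ln\tau$ and $\Lambda\le\ln(e+\tau^6)\le7\ln\tau$, so $H\ge\Lambda/14$. Consequently,
\begin{equation*}
\frac{KN^2}{\lambda H^2}=\mathcal{O}(F),\qquad\frac{\lambda T}N=\mathcal{O}(F).
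\end{equation*}
Since $\lambda R\le\lambda T/N+1$ and $1\le KN^2/(\lambda H^2)$, Lemma~\ref{lem-u} gives $\cM=\mathcal{O}(F)$.

If $\rho<1$ and $T\ge K$, increase $\lambda$ to $\sqrt{K/T}$. This makes $\rho=1$, and the previous case gives $\cM=\mathcal{O}(\sqrt{KT})$. If $T<K$, then $\cM\le T\le\sqrt{KT}$.

\emph{Upper bound for $\lambda>1$.} If $\rho<2$, then $F=\Omega(T)$ by~\eqref{eq-F}, and there is nothing to prove. Otherwise, merge each group of $\lceil\lambda\rceil$ steps into a single step with the average loss, padding with zeros. The new horizon $T':=\lceil T/\lceil\lambda\rceil\rceil$ satisfies $1\le\rho/2\le T'/K\le2\rho$. By the case of unit cost,
\begin{equation*}
\cM(T,K,\lambda)\le\lceil\lambda\rceil\,\cM(T',K,1)=\mathcal{O}\big(\lambda K(\rho/\Lambda)^{\frac23}\big),
\end{equation*}
which is $\mathcal{O}(F)$.

\emph{Lower bound.} In view of~\eqref{eq-auer}, it suffices to prove $\cM=\Omega(\min\{T,F\})$. Suppose that $\rho\ge1$, and take $L:=\lfloor(\rho\Lambda^2)^{1/3}\rfloor$. Since $1\le\Lambda\le2\rho$, we have $1\le L\le2\rho$ and $h\le3\Lambda$. With $\bar\lambda:=\max\{1,\lambda\}$, we have $\bar\lambda/2\le q\le\bar\lambda$ and $\rho=\lambda^2T/(\bar\lambda^3K)$. Hence $qL\le2\bar\lambda\rho\le2T/K\le T$, and Lemma~\ref{lem-low} applies. Furthermore,
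\begin{equation*}
qL=\Theta\big((\lambda^2T\Lambda^2/K)^{1/3}\big)=\Theta(\lambda T/F),
\end{equation*}
so $\lambda Q=\Theta(F)$. Using $F^3=\lambda KT^2/\Lambda^2$, we also get
\begin{equation*}
\frac Th\sqrt{\frac KQ}=\Omega\Big(\frac T\Lambda\sqrt{\frac{\lambda K}F}\Big)=\Omega(F).
\end{equation*}
The claim for $\rho\ge1$ follows.

Now suppose that $\rho<1$. If $\lambda\le1$, then $F\le\sqrt{KT}$ by~\eqref{eq-F}, and~\eqref{eq-auer} suffices. It also suffices if $T<K$. In the remaining case, $\lambda>T/K\ge1$. Decreasing $\lambda$ to $T/K$ makes $\rho=1$ and gives $\cM=\Omega(T)$.

Finally, for $\lambda=1$ and $T\ge K$, the identities~\eqref{eq-F} show that $F=\Omega(\sqrt{KT})$ and $F\le T$. Since $\Lambda=\Theta(\ln(2T/K))$, this gives the second statement of Theorem~\ref{thm}.

\subsection{Switching budget: proof of Corollary~\ref{coro}}

Let $y:=\min\{\bar S/K,T/\bar S\}\ge1$, $\Gamma:=\ln(e+y)$ and $\Psi:=T\sqrt{K/\bar S}/\Gamma\le T$.

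\emph{Lower bound.} For $\theta\in(0,1]$, put $\lambda:=\theta\Psi/\bar S$. A learner that obeys the budget pays at most $\theta\Psi$ for its switches at this price. Its worst-case regret without switching costs is thus at least $\cM(T,K,\lambda)-\theta\Psi$. Here
\begin{equation*}
\rho=\min\Big\{\frac{\theta^2(T/\bar S)^3}{\Gamma^2},\ \frac{(\bar S/K)^{3/2}\Gamma}\theta\Big\}\le\frac{y^3\Gamma}\theta,
\end{equation*}
so $\Lambda=\mathcal{O}(\Gamma\ln(e/\theta))$. Since $F^3=\theta\Psi^3\Gamma^2/\Lambda^2$, Theorem~\ref{thm} gives
\begin{equation*}
\cM(T,K,\lambda)=\Omega\big(\theta^{1/3}(\ln(e/\theta))^{-2/3}\,\Psi\big).
\end{equation*}
For a small enough absolute constant $\theta$, this is at least $2\theta\Psi$, which proves the lower bound.

\emph{Upper bound.} If $\bar S<18$, then $\Psi=\Omega(T)$ and never switching suffices. Otherwise, let $\tau$ be the least power of two with $\tau\ge4$ and $\tau^4\ge y$. Then $N\le32\sqrt y$ and $H\ge\max\{1,\Gamma/10\}$. Set
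\begin{equation*}
\lambda:=\frac N{32H}\sqrt{\frac K{\bar S}}\le1,\qquad\bar q:=\Big\lceil\frac{18T}{\bar SN}\Big\rceil.
\end{equation*}
Merge groups of $\bar q$ steps as before, and run Algorithm~\ref{alg} with these values of $\lambda$ and $\tau$. It has $R=\lceil T/(\bar qN)\rceil\le\bar S/9$ rounds. To respect the budget, stop switching once $9R$ switches have been made. By Lemma~\ref{lem-u}, this increases the expected loss by at most $2\lambda T/R\le2\lambda\bar qN$. The regret is therefore at most
\begin{equation*}
\bar q\Big(\frac{2304\,KN^2}{\lambda H^2}+\lambda\bar S+2\lambda N\Big)=\mathcal{O}\Big(\frac{\bar qN}H\sqrt{K\bar S}\Big),
\end{equation*}
where we used $N\le32\bar S$. Since $\bar qN\le18T/\bar S+N\le50T/\bar S$, this is $\mathcal{O}(\Psi)$, which proves Corollary~\ref{coro}.

\end{document}
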